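# Optimal Message-Dependent Random Coding for Correlated Sources near a Regular Corner of the Multiple-Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In message-dependent random coding for the multiple-access channel with correlated sources, each encoder selects its input distribution by comparing the probability of its message with a threshold. This paper asks what the encoder should measure instead, and what it loses by not knowing the type of the other message. We answer both questions for strictly positive sources at transmission rates near the limit of the ensemble, assuming that two rate constraints are tight at that limit and that a nondegeneracy condition holds. An optimal encoder then moves its input distribution along a line, following one additive statistic of its own message. The resulting exponent is exactly that of encoders who know both marginal types. As the rate approaches its limit, the best rules based on message probabilities retain at least half of this exponent. For constant-composition codes the factor one half is sharp, and any fixed number of classes may retain an arbitrarily small fraction. For a family of channels with crosstalk and an open set of sources, the optimal exponent is the reliability function at rates near the limit.

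## I. Introduction

In point-to-point joint source-channel coding, the random-coding exponent can improve when the input distribution depends on the type of the message [1]. Two distributions, selected by a threshold on the message probability, collect the whole gain [2].

For the multiple-access channel (MAC) with independent sources, Farkas and Kói [3] gave two exponents. The first is an unevaluated supremum over maps from empirical entropies to input distributions. The second is a finite-dimensional expression, at least as large, which they achieve by letting the encoders exchange types. Rezazadeh, Font-Segura, Martinez and Guillén i Fàbregas studied threshold partitions for independent sources [4] and for correlated sources [5], building on [6]. Multi-class and cost-constrained ensembles appear in [7].

The classes of [5] are defined by marginal probabilities, which ignore the correlation. We ask which function of its message an encoder should use, and we optimize over all type-dependent choices. We assume a strictly positive source and a *regular* source-channel pair, as defined in Section II-B. On an interval of rates below the limit of the ensemble, we prove the following.

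- The optimum equals the exponent of encoders that exchange types. It is attained without any exchange, using one additive statistic per user (Proposition 2).
- To leading order in the gap to the limit, message probabilities lose at most a factor of two. We characterize when they lose nothing (Proposition 3).
- With $K$ classes per user the relative loss is of order $K^{-2}$, unless the limiting statistic vanishes (Proposition 4).
- For the crosstalk channels and sources of Section III, no code has a larger exponent than the optimal constant-composition ensemble (Proposition 5). These examples show that the factor of two is sharp, and that the gain over any fixed number of classes is unbounded (Proposition 6).

We do not estimate the length of the interval of rates. As in [5], a random codeword depends on the message only through its type. Codes that correlate channel symbols with source symbols [6]–[8] are covered only by the converse in Proposition 5.

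The min-max-min form of our exponent resembles Chang's bounds for one encoder with decoder side information [9]. Affine decentralized rules are classical in Gaussian team problems [10], and Li and Li [11] adapt a code to the deviation of the source type in second-order analysis. The converse for arbitrary codes uses the blowing-up argument of Shalaby and Papamarcou [12].

### A. System Model, Definitions and Notations

Two memoryless sources have joint distribution $P$ on a finite alphabet $\mathcal U_1\times\mathcal U_2$, with $|\mathcal U_\nu|\ge2$. We assume $P>0$ throughout. Encoder $\nu=1,2$ maps $k$ source symbols to $n$ inputs of a discrete memoryless MAC $W$, and $k/n$ tends to the transmission rate $t$. Let $\epsilon_n$ be the probability that the pair of messages is decoded incorrectly. An exponent $E$ is achievable if some sequence of codes has $\liminf-\frac1n\log\epsilon_n\ge E$. The reliability function is the supremum of achievable exponents. Logarithms are natural.

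The error types are $\tau\in\{\{1\},\{2\},\{1,2\}\}$, and we abbreviate $a=\{2\}$ and $b=\{1,2\}$. Complements are written $\tau^c$ and $\nu^c$. We write $H_\tau(\hat P)$ for $H(U_\tau|U_{\tau^c})$ under $\hat P$, and $H_\tau=H_\tau(P)$. For independent inputs with distributions $Q=(Q_1,Q_2)$, let $I_\tau(Q)=I(X_\tau;Y|X_{\tau^c})$ and $Q_\tau=\prod_{\nu\in\tau}Q_\nu$.

Let $L$ be the space of real functions of $(u_1,u_2)$ with zero mean under $P$, with inner product $\langle f,g\rangle=\mathbb E_P[fg]$. Its subspace $L_\nu$ consists of the functions of $u_\nu$ alone. Since $P>0$, we have $L_1\cap L_2=\{0\}$. Define

$$h_\tau=-\log P(u_\tau|u_{\tau^c})-H_\tau,\qquad \imath_\nu=-\log P_{U_\nu}(u_\nu)-H(U_\nu).\tag{1}$$

Then $h_b=h_a+\imath_1$.

## II. Message-Dependent Random Coding

For $\rho\ge0$, the channel function is

$$E_{0,\tau}(\rho,Q)=\min_T\ D(T\|Q_1Q_2W)+\rho D(T\|Q_\tau T_{X_{\tau^c}Y}).\tag{2}$$

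For the i.i.d. ensemble, $T$ ranges over all distributions of $(X_1,X_2,Y)$, and (2) is the Gallager function used in [5]. For the constant-composition ensemble, $T$ must have input marginals $Q_1$ and $Q_2$, and (2) gives the Liu–Hughes exponent [13]. **All results of this section hold for either ensemble.**

Put $e_\tau(\rho,Q)=E_{0,\tau}(\rho,Q)/\rho$, which is non-increasing in $\rho$. The choice $T=Q_1Q_2W$ gives $e_\tau\le I_\tau$. As $\rho\to0$ the minimizers converge to $Q_1Q_2W$, so $e_\tau$ extends continuously by $e_\tau(0,Q)=I_\tau(Q)$.

To allow time sharing, a *schedule* $\mathbf Q=(\alpha_j,Q^j)_j$ is a finite list of input pairs with positive weights summing to one. We extend $E_{0,\tau}$, $e_\tau$ and $I_\tau$ to schedules by averaging.

We describe what the encoders measure by subspaces $\mathcal S_\nu\subseteq L_\nu$, and set $\mathcal S=\mathcal S_1+\mathcal S_2$. An *$\mathcal S$-rule* assigns a schedule $\mathbf Q(\hat P)$ to each source distribution $\hat P$. The weights must be constant, and the distributions $Q_\nu^j$ of user $\nu$ may depend only on the means $\mathbb E_{\hat P}f$, $f\in\mathcal S_\nu$. No continuity is required.

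**Proposition 1.** Every rule achieves the exponent

$$\inf_{\hat P}\min_\tau\max_{\rho\in[0,1]}\Big\{tD(\hat P\|P)-t\rho H_\tau(\hat P)+E_{0,\tau}(\rho,\mathbf Q(\hat P))\Big\}.\tag{3}$$

*Proof:* See Appendix A. This is a routine extension of [3] and [5].

Let $E_{\mathcal S}(t)$ be the supremum of (3) over all $\mathcal S$-rules. We compare three exponents:

- $E^{\rm opt}(t)$ corresponds to $\mathcal S_\nu=L_\nu$, where each encoder uses its whole type.
- $E^{\rm pr}(t)$ corresponds to $\mathcal S_\nu=\operatorname{span}\{\imath_\nu\}$. This includes any number of probability thresholds.
- $E^{(K)}(t)$ is the supremum over type-dependent rules in which each user's list $(Q_\nu^j)_j$ takes at most $K$ values.

The exponent of [5], where $t=1$, is at most $\min\{E^{\rm pr},E^{(2)}\}$.

### A. Source Exponent Function

Let $\Pi$ be the orthogonal projection onto $\mathcal S$. The two measurements together are equivalent to $m(\hat P)=\Pi(\hat P/P-1)$. For $m$ in the range of this map, define

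$$E_{s,\tau}(\rho,m)=\max_{\hat P:\,m(\hat P)=m}\ \rho H_\tau(\hat P)-D(\hat P\|P).\tag{4}$$

On each set $\{m(\hat P)=m\}$ an $\mathcal S$-rule is constant. There the objective in (3) is convex in $\hat P$ and concave in $\rho$. By the minimax theorem, (3) equals

$$\inf_m\min_\tau\max_{\rho\in[0,1]}\big\{E_{0,\tau}(\rho,\mathbf Q(m))-tE_{s,\tau}(\rho,m)\big\}.\tag{5}$$

Consequently $E_{\mathcal S}(t)\le\bar E_{\mathcal S}(t)$, where

$$\bar E_{\mathcal S}(t)=\inf_m\sup_{\mathbf Q}\min_\tau\max_{\rho\in[0,1]}\big\{E_{0,\tau}(\rho,\mathbf Q)-tE_{s,\tau}(\rho,m)\big\}.\tag{6}$$

In (6), the encoders pool their measurements and choose the entire schedule jointly.

For independent sources and $\mathcal S_\nu=L_\nu$, the maximizer in (4) is a product distribution. With constant-composition codes and $t=1$, (6) is then the type-informed exponent of [3, Theorem 4].

**Lemma 1.** Near $(\rho,m)=(0,0)$, with $\rho\ge0$, the function (4) and its maximizer are restrictions of analytic functions, and

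$$E_{s,\tau}(\rho,m)=\rho H_\tau+\rho\langle h_\tau,m\rangle-\tfrac12\|m\|^2+\tfrac{\rho^2}{2}\|h_\tau-\Pi h_\tau\|^2+O\big((|\rho|+\|m\|)^3\big).\tag{7}$$

*Proof:* See Appendix B.

### B. Channel Exponent Function

**Lemma 2.** Suppose that $Q^0$ has full support or that $W>0$. Then $e_\tau$ is the restriction of an analytic function near $(0,Q^0)$.

*Proof:* See Appendix B.

The *face* of an input pair is the set of pairs with the same supports. We call a maximizer of a combination of mutual informations *nondegenerate* if three conditions hold. It satisfies the hypothesis of Lemma 2, the Hessian along its face is negative definite, and moving mass to any unused letter gives a strictly negative derivative.

The pair $(P,W)$ is **regular** if there are $t_*>0$, positive numbers $\lambda_a,\lambda_b$ with sum one, and a schedule $\mathbf Q^0=(\alpha_j,Q^j)_{j\le J}$, $J\in\{1,2\}$, with the following properties.

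- **(R1)** $I_a(\mathbf Q^0)=t_*H_a$, $\ I_b(\mathbf Q^0)=t_*H_b$ and $I_{\{1\}}(\mathbf Q^0)>t_*H_{\{1\}}$.
- **(R2)** The pairs $Q^j$ are exactly the maximizers of $\lambda_aI_a+\lambda_bI_b$, and each is nondegenerate. If $J=2$, then $I_a(Q^1)\ne I_a(Q^2)$.
- **(R3)** For each user $\nu$ there are an index $j_\nu$ and a direction $v_\nu$ for $Q_\nu^{j_\nu}$, within its face, along which $I_a$ has nonzero derivative.
- **(R4)** The dispersions $V_\tau=-2\,\partial_\rho e_\tau(0,\mathbf Q^0)$ are positive for $\tau=a,b$.

The users may of course be interchanged. By (R1) and (R2), $t_*=\max_{\mathbf Q}\min_\tau I_\tau(\mathbf Q)/H_\tau$ is the limiting rate of the ensemble. At this rate, the scaled Slepian–Wolf region touches the capacity region at its corner $t_*(H(U_1),H(U_2|U_1))$. Condition (R3) says that each user can trade one tight constraint against the other. For dependent sources the inequality in (R1) is automatic, because $I_{\{1\}}\ge I_b-I_a=t_*H(U_1)$.

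**Lemma 3.** Let $(P,W)$ be regular. There are numbers $C$ and $\kappa>0$ and a schedule $\mathbf Q$, all analytic in $(R,\rho_a,\rho_b)$ near $(t_*H_a,0,0)$, such that for $\rho_a,\rho_b\ge0$ and every schedule $\mathbf Q'$,

$$e_a(\rho_a,\mathbf Q)=R,\qquad e_b(\rho_b,\mathbf Q)=C,\qquad \kappa e_a(\rho_a,\mathbf Q')+e_b(\rho_b,\mathbf Q')\le\kappa R+C.\tag{8}$$

The schedule $\mathbf Q$ has the same supports as $\mathbf Q^0$, and $\partial_RC=-\kappa$. At the base point,

$$\mathbf Q=\mathbf Q^0,\qquad\kappa=\lambda_a/\lambda_b,\qquad\lambda_b\,\partial_{\rho_\tau}C=-\lambda_\tau V_\tau/2.\tag{9}$$

*Proof:* See Appendix B.

### C. Error Exponent Analysis

A subscript $\lambda$ denotes an average over $\tau=a,b$, as in $h_\lambda=\lambda_ah_a+\lambda_bh_b$. Define

$$\omega_\tau=\sqrt{\frac{V_\tau}{t_*}+\|h_\tau-\Pi h_\tau\|^2},\qquad\sigma_{\mathcal S}=\sqrt{\|\Pi h_\lambda\|^2+\omega_\lambda^2},\qquad\phi^0=\frac{\lambda_a\lambda_b}{\omega_\lambda}\Pi(\omega_bh_a-\omega_ah_b).\tag{10}$$

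The main result is that the bound (6) is attained exactly.

**Proposition 2.** Let $(P,W)$ be regular, and fix $\mathcal S_1$ and $\mathcal S_2$. There is $t_0<t_*$ such that, for every $t\in(t_0,t_*)$,

$$E_{\mathcal S}(t)=\bar E_{\mathcal S}(t).\tag{11}$$

This function is analytic on $(t_0,t_*)$, and

$$E_{\mathcal S}(t)=\frac{H_\lambda^2\,(t_*-t)^2}{2t_*\sigma_{\mathcal S}^2}+O\big((t_*-t)^3\big).\tag{12}$$

It is attained by a rule in which user $\nu$ modifies a fixed schedule only by adding $\theta_\nu v_\nu$ to its distribution in phase $j_\nu$. The number $\theta_\nu$ is a truncated affine function of $\frac1k\sum_{i=1}^k\phi_\nu(u_{\nu,i})$. Here $\phi_\nu\in\mathcal S_\nu$ depends on $t$, and $\phi_1+\phi_2\to\phi^0$ as $t\uparrow t_*$.

*Proof:* See Appendix C.

The idea is as follows. At the worst value of $m$, the best schedule balances the errors of types $a$ and $b$. When $m$ moves, a linear correction restores the balance to first order. A linear function of $m$ is a sum of two terms, one known to each encoder. The remaining mismatch has curvature $O(\rho)$, which at high rates is absorbed by the curvature of $D(\hat P\|P)$.

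In the rest of this section, $\Pi$ and $\phi^0$ refer to $\mathcal S=L_1+L_2$. Then

$$\phi^0\ \propto\ (\omega_b-\omega_a)\,\Pi h_b-\omega_b\,\imath_1.\tag{13}$$

Up to a constant, $\Pi h_b$ is the least-squares approximation of $-\log P(u_1,u_2)$ by a sum $f_1(u_1)+f_2(u_2)$. This is the term that marginal probabilities can miss.

**Proposition 3.** For a regular pair, $\lim_{t\uparrow t_*}E^{\rm pr}(t)/E^{\rm opt}(t)$ exists and lies in $[\frac12,1]$. It equals one if and only if $V_a=V_b$ or $\Pi h_b\in\operatorname{span}\{\imath_1,\imath_2\}$. If the sources are independent, then also $\lim_{t\uparrow t_*}E^{(1)}(t)/E^{\rm opt}(t)\ge\frac12$.

*Proof:* See Appendix D.

The span condition holds for independent sources. It also holds for binary sources with nonuniform marginals, such as those in the numerical example of [5].

**Proposition 4.** For a regular pair there are $t_0<t_*$ and $B_0<\infty$ such that, for all $t\in(t_0,t_*)$ and $K\ge1$,

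$$E^{(K)}(t)\ge(1-B_0K^{-2})\,E^{\rm opt}(t).\tag{14}$$

Thresholds on the statistics of Proposition 2 achieve this bound. If $\phi^0\ne0$, there is also $\gamma_0>0$ such that, in the same range,

$$E^{(K)}(t)\le(1-\gamma_0K^{-2})\,E^{\rm opt}(t).\tag{15}$$

*Proof:* See Appendix E.

## III. Example: Channels with Crosstalk

This section uses the constant-composition ensemble. In a *crosstalk channel*, user $\nu$ sends $X_\nu=(S_\nu,A_\nu)\in\{0,1\}\times\mathbb Z_{M_\nu}$, where $M_\nu\ge2$, and

$$Y=(S_1,\ S_2,\ A_1+Z_1,\ A_2+Z_2).$$

The noises are independent given the inputs. When $S_{\nu^c}=s$, the noise $Z_\nu$ has distribution $N_{\nu,s}=\beta_{\nu,s}\delta_0+(1-\beta_{\nu,s})\mathrm{Unif}$, where $\beta_{\nu,0}$ and $\beta_{\nu,1}$ are distinct numbers in $(0,1)$. Thus the clean bit of each user sets the noise level of the other.

Put $c_\nu(s)=\log M_\nu-H(N_{\nu,s})$. For $\lambda\in(0,1]$, define

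$$q_1(s)\propto e^{c_2(s)/\lambda},\qquad q_2(s)\propto e^{\lambda c_1(s)},\qquad R_\nu(\lambda)=H(q_\nu)+\sum_sq_{\nu^c}(s)c_\nu(s).\tag{16}$$

As $\lambda$ grows, $q_1$ moves toward the uniform distribution and $q_2$ moves away from it. Hence $R_1$ strictly increases and $R_2$ strictly decreases. We consider dependent sources such that

$$\frac{H(U_2|U_1)}{H(U_1)}=\frac{R_2(\lambda)}{R_1(\lambda)}\quad\text{for some }\lambda\in(0,1).\tag{17}$$

These sources form an open set.

**Proposition 5.** Let $W$ be a crosstalk channel, and let $P>0$ be dependent and satisfy (17). Then $(P,W)$ is regular, with $\lambda_b=\lambda$ and $t_*=R_1(\lambda)/H(U_1)$. There is $t_0<t_*$ such that the following hold for $t\in(t_0,t_*)$.

1. The reliability function equals $E^{\rm opt}(t)$. It does not increase if the encoders may first exchange $o(n)$ bits by a deterministic interactive protocol.
2. Suppose that $\phi^0\neq0$ in (13). Every sequence of codes without such an exchange, in which each user employs at most $K$ codeword compositions, has exponent at most the right side of (15).

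*Proof:* See Appendix F.

**Proposition 6.** Over the pairs covered by Proposition 5,

$$\inf_{(P,W)}\ \lim_{t\uparrow t_*}\frac{E^{\rm pr}(t)}{E^{\rm opt}(t)}=\frac12,\qquad\inf_{(P,W)}\ \limsup_{t\uparrow t_*}\frac{E^{(K)}(t)}{E^{\rm opt}(t)}=0\quad\text{for every }K.$$

*Proof:* See Appendix G.

Thus two classes may achieve an arbitrarily small fraction of the reliability function. By Proposition 3, an unbounded ratio $E^{\rm opt}/E^{(K)}$ near a regular corner requires correlated sources.

Regular pairs with independent sources also exist. Make $Z_1$ and $Z_2$ slightly dependent given the inputs. The support of $W$ is unchanged, so (R2)–(R4) persist by continuity. Now $I_{\{1\}}+I_a-I_b=I(X_1;X_2|Y)>0$, so (R1) holds for independent sources with $H(U_2)/H(U_1)=I_a/(I_b-I_a)$.

## Appendix A: Proof of Proposition 1

Split the block into segments of lengths $n_j$ with $n_j/n\to\alpha_j$. Draw all codeword segments independently, using the distributions that the rule assigns to the type of the message. For constant-composition codes, first round each distribution to a nearest $n_j$-type.

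Consider a candidate message pair with joint type $\hat P$ and assigned distributions $Q^j$. Let $T_j$ be the joint type of its codewords and the output in segment $j$, and put

$$\Lambda_\tau=\sum_jn_jD\big(T_j\|Q_\tau^j\,T_{j,X_{\tau^c}Y}\big)-kH_\tau(\hat P).$$

The decoder maximizes $\Lambda_b$. By the chain rule, $\Lambda_b-\Lambda_\tau$ depends only on $(\boldsymbol u_{\tau^c},\boldsymbol x_{\tau^c},\boldsymbol y)$. A competitor that differs from the true pair exactly in the components $\tau$ can therefore win only if its $\Lambda_\tau$ is at least that of the true pair.

The following bounds hold up to polynomial factors. There are at most $e^{kH_\tau(\hat P)}$ such competitors of joint type $\hat P$. Each produces given types $T_j$ with probability at most $\exp\{-\sum_jn_jD(T_j\|Q^j_\tau T_{j,X_{\tau^c}Y})\}$. So the conditional probability of a type-$\tau$ error is at most $\min\{1,e^{-\Lambda_\tau}\}\le e^{-\rho\Lambda_\tau}$, evaluated at the true pair, for any $\rho\in[0,1]$.

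The true pair has types $\hat P$ and $(T_j)$ with probability at most $\exp\{-kD(\hat P\|P)-\sum_jn_jD(T_j\|Q_1^jQ_2^jW)\}$. Multiplying and summing over types gives (3).

It remains to justify the rounding. Replace $Q_\nu$ by $T_{X_\nu}$ in the constant-composition objective (2). The objective is then continuous on the polytope of distributions supported on $\{W>0\}$. The slices of this polytope with prescribed input marginals vary continuously in the Hausdorff metric, by Hoffman's bound [14]. Hence $E_{0,\tau}$ is uniformly continuous for $\rho\in[0,1]$, and rounding costs $o(1)$. ∎

## Appendix B: Proofs of Lemmas 1–3

*Lemma 1.* Write $\hat P=P(1+\xi)$ with $\xi=m+\zeta$ and $\zeta\perp\mathcal S$. The objective in (4) is analytic near the origin. Up to third-order terms it equals $\rho H_\tau+\rho\langle h_\tau,\xi\rangle-\frac12\|\xi\|^2$. The implicit function theorem gives an analytic critical point $\zeta$, equal to $\rho(h_\tau-\Pi h_\tau)$ to first order. For $\rho\ge0$ the objective is concave, so this point is the global maximizer. Substitution gives (7). ∎

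*Lemma 2.* For $f=f_1(x_1)+f_2(x_2)$, let

$$G(x_{\tau^c},y)=\sum_{x_\tau}Q_\tau\,(We^f)^{\frac1{1+\rho}},\qquad Z=\sum_{x_{\tau^c},y}Q_{\tau^c}G^{1+\rho},\qquad T^f=\frac{Q_1Q_2(We^f)^{\frac1{1+\rho}}G^\rho}{Z}.$$

Near $Q^0$, each value of $G$ is either identically zero or positive. Thus $Z$ and $T^f$ are analytic. The objective in (2), minus $\mathbb E_Tf$, equals

$$(1+\rho)D\big(T_{X_\tau|X_{\tau^c}Y}\big\|T^f_{X_\tau|X_{\tau^c}Y}\,\big|\,T_{X_{\tau^c}Y}\big)+D\big(T_{X_{\tau^c}Y}\big\|T^f_{X_{\tau^c}Y}\big)-\log Z.$$

Its unconstrained minimum is $-\log Z$, attained at $T^f$. Taking $f=0$ settles the i.i.d. case.

For constant composition, write $T^f_{X_\nu}=Q_\nu\ell_\nu$. Here $\ell_\nu$ is analytic and $\sum Q_\nu\ell_\nu=1$. At $\rho=0$ we have $\ell_\nu=e^{f_\nu}/\sum Q_\nu e^{f_\nu}$. Consider the system

$$\log\ell_\nu(x)+\textstyle\sum Q_\nu f_\nu=0\qquad\text{for all }\nu\text{ and }x.$$

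It holds at $(\rho,Q,f)=(0,Q^0,0)$, where its Jacobian in $f$ is the identity. So it has an analytic solution $f(\rho,Q)$. For this solution $\ell_\nu$ is constant, hence equal to one, and $\sum Q_\nu f_\nu=0$. Therefore $T^f$ has the required marginals, and $E_{0,\tau}=-\log Z$.

In both cases $-\log Z$ vanishes at $\rho=0$, so division by $\rho$ preserves analyticity. ∎

*Lemma 3.* Take $(\kappa,\rho_a,\rho_b)$ near $(\lambda_a/\lambda_b,0,0)$. By (R2) and the implicit function theorem, $\kappa e_a+e_b$ has an analytic critical point $\tilde Q^j$ near $Q^j$ on its face. Let $\psi_j$ be the critical value.

Fix a small closed neighborhood of each $Q^j$. By uniform convergence, any maximizer in this neighborhood is close to $Q^j$. It uses no new letter, since the corresponding derivatives remain negative. Strict concavity on the face then shows that it is $\tilde Q^j$. Outside the neighborhoods, (R2) gives $\kappa e_a+e_b\le\kappa I_a+I_b<\min_j\psi_j$. Hence the global maximum is $\max_j\psi_j$.

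We have $\partial_\kappa\psi_j=e_a(\rho_a,\tilde Q^j)$. There are two cases.

- If $J=1$, then at the base point $\partial_\kappa^2\psi_1=-\nabla I_a^{\top}[\nabla^2(\kappa I_a+I_b)]^{-1}\nabla I_a$, with derivatives taken along the face. This is positive by (R3). We solve $\partial_\kappa\psi_1=R$ for $\kappa$.
- If $J=2$, then $\partial_\kappa(\psi_1-\psi_2)\ne0$ by (R2). We solve $\psi_1=\psi_2$ for $\kappa$, and then $\sum_j\alpha_je_a(\rho_a,\tilde Q^j)=R$ for the weights.

In both cases, (8) holds with $C=\sum_j\alpha_j\psi_j-\kappa R$. In the differential of $C$, the terms in $d\alpha_j$ and $d\kappa$ vanish. This leaves $\partial_RC=-\kappa$ and $\partial_{\rho_\tau}C=\sum_j\alpha_j\partial_{\rho_\tau}\psi_j$, which gives (9). ∎

## Appendix C: Proof of Proposition 2

Throughout, $t<t_*$ is sufficiently close to $t_*$, and constants do not depend on $t$.

**1) The saddle point.** Introduce variables $r$, $\varepsilon$, $z_\tau\in\mathcal S$ and $\eta_\tau>0$, for $\tau=a,b$. Define

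$$R_\tau=\frac{t}{r\eta_\tau}\Big[E_{s,\tau}(r\eta_\tau,rz_\tau)+\frac{(1-\varepsilon)r^2}{2}\Big].$$

For $r>0$ and $\rho_\tau=r\eta_\tau$, every schedule satisfies

$$E_{0,\tau}(\rho_\tau,\mathbf Q)-tE_{s,\tau}(\rho_\tau,rz_\tau)-(1-\varepsilon)\frac{tr^2}{2}=\rho_\tau\big[e_\tau(\rho_\tau,\mathbf Q)-R_\tau\big].\tag{18}$$

By Lemma 1, $R_\tau$ extends analytically to $r=0$, where it equals $tH_\tau$. Put $\Delta(t)=\lambda_b[C(tH_a,0,0)-tH_b]$. By (9), $\Delta(t)=(t_*-t)H_\lambda+O((t_*-t)^2)$. The identity

$$\lambda_b\big[C(R_a,r\eta_a,r\eta_b)-R_b\big]=\Delta(t)-trF\tag{19}$$

defines a function $F$. It is analytic for $(t,r)$ near $(t_*,0)$, when the other variables lie in any given compact set. By (7) and (9), its value at $(t,r)=(t_*,0)$ is

$$F=\sum_{\tau=a,b}\lambda_\tau\Big[\langle h_\tau,z_\tau\rangle+\frac{1-\varepsilon-\|z_\tau\|^2}{2\eta_\tau}+\frac{\eta_\tau\omega_\tau^2}{2}\Big].\tag{20}$$

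Set $\varepsilon=0$ and $z_a=z_b=z$. Then (20) has the critical point

$$z^0=\frac{\Pi h_\lambda}{\sigma_{\mathcal S}},\qquad\eta_\tau^0=\frac{\omega_\lambda}{\sigma_{\mathcal S}\,\omega_\tau},$$

with value $\sigma_{\mathcal S}$. By (R4), $\omega_\tau>0$ and $\|z^0\|<1$. The Hessian is negative definite in $z$ and positive definite in $\eta$, so it is nonsingular. The critical point therefore continues analytically to $(z^\star,\eta^\star)(t,r)$, with value $F^\star(t,r)$.

A second application of the implicit function theorem solves $trF^\star(t,r)=\Delta(t)$. The solution is analytic, and

$$r=r(t)=\frac{(t_*-t)H_\lambda}{t_*\sigma_{\mathcal S}}+O\big((t_*-t)^2\big).\tag{21}$$

From now on $r=r(t)$. We show that $\bar E_{\mathcal S}\le tr^2/2\le E_{\mathcal S}$, which proves (11) and (12).

At the critical point, define $\phi=\nabla_{z_a}F=-\nabla_{z_b}F$. By (20), $\phi$ tends to $\lambda_a(\Pi h_a-z^0/\eta_a^0)=\phi^0$. Write $\phi=\phi_1+\phi_2$ with $\phi_\nu\in\mathcal S_\nu$.

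**2) The rule.** Put $m^\star=rz^\star$ and $\rho_\tau^\star=r\eta_\tau^\star$, and evaluate $R_a,R_b$ at the critical point. Let $\mathbf Q^\star$ and $\kappa$ be given by Lemma 3 at $(R_a,\rho_a^\star,\rho_b^\star)$. Both sides of (19) vanish, so $e_\tau(\rho_\tau^\star,\mathbf Q^\star)=R_\tau$ for $\tau=a,b$. Differentiating (19) in $z_a$ and $z_b$ gives

$$\nabla_mE_{s,a}(\rho_a^\star,m^\star)=\frac{\rho_a^\star\,\phi}{\lambda_b\kappa},\qquad\nabla_mE_{s,b}(\rho_b^\star,m^\star)=-\frac{\rho_b^\star\,\phi}{\lambda_b}.\tag{22}$$

Let $\mathbf Q^\star[\theta]$ be obtained by adding $\theta_\nu v_\nu$ to the distribution of user $\nu$ in phase $j_\nu$, for $\nu=1,2$. This is a valid schedule when each $|\theta_\nu|$ is at most a small constant $\theta_0$.

Let $d_\nu$ be the derivative of $e_a(\rho_a^\star,\mathbf Q^\star[\theta])$ in $\theta_\nu$ at $\theta=0$. By (R3), it is bounded away from zero. By (8), the corresponding derivative of $e_b$ is $-\kappa d_\nu$. User $\nu$ chooses

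$$\theta_\nu=\frac{t}{\lambda_b\kappa d_\nu}\big(\mathbb E_{\hat P}\phi_\nu-\langle\phi_\nu,m^\star\rangle\big),\tag{23}$$

truncated to $[-\theta_0,\theta_0]$.

Write $\hat P=P(1+\xi)$. Fix a small ball $\|\xi\|\le\delta_1$, independent of $t$, on which the truncation is inactive. Outside this ball, $\rho=0$ makes the objective in (3) at least a positive constant. Inside it, the same holds for $\tau=\{1\}$ with a small fixed $\rho>0$, by (R1) and Lemma 2. These constants eventually exceed $tr^2/2$.

For $\tau=a,b$, it remains to bound, on the ball, the function

$$g_\tau(\xi)=tD(\hat P\|P)-t\rho_\tau^\star H_\tau(\hat P)+\rho_\tau^\star\,e_\tau(\rho_\tau^\star,\mathbf Q^\star[\theta]).$$

Let $\xi_\tau=O(r)$ be the maximizer in (4) at $(\rho_\tau^\star,m^\star)$. There $\theta=0$, so $g_\tau(\xi_\tau)=tr^2/2$ by (18).

At $\xi_\tau$, the first two terms of $g_\tau$ have gradient $-t\nabla_mE_{s,\tau}$. By (23), the third term has gradient $t\rho_a^\star\phi/(\lambda_b\kappa)$ for $\tau=a$, and $-t\rho_b^\star\phi/\lambda_b$ for $\tau=b$. Hence (22) gives $\nabla g_\tau(\xi_\tau)=0$ in both cases.

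The Hessian of $D(\hat P\|P)$ at $\xi=0$ is the identity. The other terms of $g_\tau$ have Hessians of size $O(r)$ on the ball. For small $\delta_1$ and $r$, it follows that

$$g_\tau(\xi)\ge\frac{tr^2}{2}+\frac t4\|\xi-\xi_\tau\|^2\qquad\text{for }\|\xi\|\le\delta_1.\tag{24}$$

Thus the rule has exponent at least $tr^2/2$.

**3) The upper bound.** We prove a stronger statement for later use.

**Lemma 4.** There are constants $\delta,B>0$ with the following property. Let $0\le\varepsilon\le\delta$, and let $w_a,w_b\in\mathcal S$ have norm at most $\delta$. Suppose that one schedule $\mathbf Q$ and some $\rho_a,\rho_b\ge0$ satisfy

$$E_{0,\tau}(\rho_\tau,\mathbf Q)-tE_{s,\tau}\big(\rho_\tau,r(z^\star+w_\tau)\big)>(1-\varepsilon)\frac{tr^2}{2},\qquad\tau=a,b.\tag{25}$$

Then

$$\langle\phi,w_a-w_b\rangle<B\big(\varepsilon+\|w_a\|^2+\|w_b\|^2\big).\tag{26}$$

*Proof:* Put $z_\tau=z^\star+w_\tau$ and $\eta_\tau=\rho_\tau/r$. Since $\|z^0\|<1$, we can choose $\delta$ so that $1-\varepsilon-\|z_\tau\|^2\ge4\gamma_1$ for a constant $\gamma_1>0$.

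We first confine $\eta$ to a fixed compact box in $(0,\infty)^2$. The choice $\hat P=P(1+rz_\tau)$ in (4) gives, for all $\rho\ge0$,

$$E_{s,\tau}(\rho,rz_\tau)\ge\rho\big(H_\tau-O(r)\big)-\tfrac12r^2\|z_\tau\|^2-O(r^3).$$

Since $t_*-t=O(r)$, condition (25) implies $\rho_\tau>0$ and

$$e_\tau(\rho_\tau,\mathbf Q)>t_*H_\tau-B_1r+\gamma_1tr/\eta_\tau\tag{27}$$

for a constant $B_1$. By (R1) and (R2), the $\lambda$-average of the left side is at most $t_*H_\lambda$. This bounds each $\eta_\tau$ from below.

For the other direction, let $\rho_\tau'=\min\{\rho_\tau,\rho_0\}$, with $\rho_0>0$ a small constant. Monotonicity and (27) give $e_\tau(\rho'_\tau,\mathbf Q)\ge t_*H_\tau-B_1r$. By (8), (9) and (R4), for some $\gamma_2>0$,

$$t_*H_b-B_1r\le C(t_*H_a-B_1r,\rho_a',\rho_b')\le t_*H_b+O(r)-\gamma_2(\rho_a'+\rho_b').$$

So $\rho'_\tau=O(r)$. Hence $\rho'_\tau=\rho_\tau$, and $\eta_\tau$ is bounded above.

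By (18) and (25), $e_\tau(\rho_\tau,\mathbf Q)>R_\tau$ for both error types. Then (8) gives $R_b<C(R_a,\rho_a,\rho_b)$, and (19) gives $F<F^\star$.

Enlarge the box to contain $\eta^\star$. By (20) and continuity, $F$ is uniformly strongly convex in $\eta$ on the box. Its $\eta$-gradient at $\eta^\star$ is $O(\varepsilon+\|w_a\|+\|w_b\|)$. Replacing $\eta^\star$ by $\eta$ therefore lowers $F$ by at most a constant times the square of this quantity. A Taylor expansion at $\eta=\eta^\star$ now yields

$$F\ge F^\star+\langle\phi,w_a-w_b\rangle-B\big(\varepsilon+\|w_a\|^2+\|w_b\|^2\big).$$

Together with $F<F^\star$, this proves (26). ∎

For $\varepsilon=0$ and $w_a=w_b=0$, (26) is impossible. So at $m=m^\star$ no schedule gives more than $tr^2/2$ in (6). This completes the proof of Proposition 2. ∎

## Appendix D: Proof of Proposition 3

For $f\in L$, let

$$\Sigma(f)=\sqrt{\lambda_a^2V_a/t_*+\|\lambda_ah_a-f\|^2}+\sqrt{\lambda_b^2V_b/t_*+\|\lambda_bh_b+f\|^2}.$$

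Fix any $\mathcal S$. For $f\in\mathcal S$, the two terms are the lengths of the vectors

$$(\lambda_a\omega_a,\ \lambda_a\Pi h_a-f)\quad\text{and}\quad(\lambda_b\omega_b,\ \lambda_b\Pi h_b+f).$$

Their sum is $(\omega_\lambda,\Pi h_\lambda)$. They are parallel exactly when $f$ is the function $\phi^0$ in (10). By the triangle inequality, $\sigma_{\mathcal S}=\min_{f\in\mathcal S}\Sigma(f)$, and $\phi^0$ is the unique minimizer.

Put $\omega_0=\sum_{\tau=a,b}\lambda_\tau\sqrt{V_\tau/t_*}$. The triangle inequality also gives $\Sigma(f)\ge\sqrt{\omega_0^2+\|h_\lambda\|^2}$ for every $f$. For $f=-\lambda_a\lambda_b\imath_1$, we have $\lambda_ah_a-f=\lambda_ah_\lambda$ and $\lambda_bh_b+f=\lambda_bh_\lambda$. Hence

$$\sqrt{\omega_0^2+\|h_\lambda\|^2}\le\sigma_{\rm opt}\le\sigma_{\rm pr}\le\omega_0+\|h_\lambda\|.\tag{28}$$

By (12), the limit in the proposition is $\sigma_{\rm opt}^2/\sigma_{\rm pr}^2$. By (28), it lies in $[\frac12,1]$.

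By uniqueness of the minimizer, the limit equals one exactly when (13) lies in $\operatorname{span}\{\imath_1,\imath_2\}$. Since $h_b-h_a\in L_1$, we have $\omega_b^2-\omega_a^2=(V_b-V_a)/t_*$ for $\mathcal S=L_1+L_2$. The stated criterion follows.

Finally, $E^{(1)}$ corresponds to $\mathcal S=\{0\}$. Write $\sigma_{\{0\}}=\Sigma(0)=x_a+x_b$, where $x_a,x_b$ are the two square roots. For independent sources, $\langle h_a,h_b\rangle=\|h_a\|^2\ge0$. Therefore $\omega_0^2+\|h_\lambda\|^2\ge x_a^2+x_b^2\ge\frac12\sigma_{\{0\}}^2$, and (28) proves the last claim. ∎

## Appendix E: Proof of Proposition 4

We use Appendix C with $\mathcal S=L_1+L_2$.

*Lower bound.* The case $K=1$ holds if $B_0\ge1$, so let $K\ge2$. Put

$$y_\nu=\big(\mathbb E_{\hat P}\phi_\nu-\langle\phi_\nu,m^\star\rangle\big)/r=\langle\phi_\nu,\xi-\xi_\tau\rangle/r.$$

By (24), $g_\tau\ge\frac{tr^2}2[1+\gamma_3(y_1^2+y_2^2)]$ on the ball, for some $\gamma_3>0$. Replace $y_\nu$ in (23) by a number $\tilde y_\nu$ with $|\tilde y_\nu|\le|y_\nu|$. Since $\rho^\star_\tau=O(r)$, this changes $g_\tau$ by at most $\frac{tr^2}2B_2\sum_\nu|y_\nu-\tilde y_\nu|$, for a constant $B_2$.

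Let $\mu=\pi/(K-1)$ and $y_0=\mu B_2/\gamma_3$. Write $y=y_0\tan\vartheta$ with $|\vartheta|<\pi/2$. Obtain $\tilde y$ by rounding $\vartheta$ toward zero to a multiple of $\mu$. This quantizer has at most $K$ cells, all intervals, and

$$B_2|y-\tilde y|\le B_2\mu y_0(1+\tan^2\vartheta)=B_2^2\mu^2/\gamma_3+\gamma_3y^2.$$

The relative loss is therefore at most $2B_2^2\mu^2/\gamma_3$. The bounds outside the ball and for $\tau=\{1\}$ are unaffected. This proves (14).

*Upper bound.* Since $\phi^0\ne0$ and $L_1\cap L_2=\{0\}$, the function $\phi^0$ lies outside one of these subspaces. Suppose it lies outside $L_2$, the other case being identical. Choose a unit vector $w\in\mathcal S$, orthogonal to $L_2$, such that $\langle\phi,w\rangle\ge\gamma>0$ for $t$ near $t_*$. Put

$$\mu=\frac{\gamma}{4BK^2},\qquad\varepsilon=\frac{\gamma^2}{8B^2K^2},\qquad\hat P_i=P\big(1+r(z^\star+i\mu w)\big),\quad0\le i\le K.\tag{29}$$

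Enlarging $B$ ensures $K\mu\le\delta$ and $\varepsilon\le\delta$ for every $K$.

All the $\hat P_i$ have the same second marginal. Hence a $K$-class rule uses one schedule for two indices $i>i'$. If its exponent exceeds $(1-\varepsilon)tr^2/2$, then (5) gives (25) with $w_a=i\mu w$ and $w_b=i'\mu w$. Lemma 4 yields

$$\gamma\mu<B(\varepsilon+2K^2\mu^2)=\gamma\mu,$$

a contradiction. This proves (15) with $\gamma_0=\gamma^2/(8B^2)$. ∎

## Appendix F: Proof of Proposition 5

**1) Regularity.** For arbitrary inputs, let $q_\nu$ denote the distribution of $S_\nu$. Then $I_b=I_{\{1\}}+I_{\{2\}}$, and

$$I_{\{\nu\}}=H(q_\nu)+\sum_sq_{\nu^c}(s)c_\nu(s)-\sum_{s,s'}q_{\nu^c}(s)q_\nu(s')\,D\big(Q_{A_\nu|s'}*N_{\nu,s}\big\|\mathrm{Unif}\big).$$

We must maximize $I_{\{2\}}+\lambda I_{\{1\}}$. Without the divergence terms, this is a sum of a function of $q_1$ and a function of $q_2$. Both have negative second derivatives, and their maximizers are given by (16).

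Convolution with $N_{\nu,s}$ multiplies the deviation from uniformity by $\beta_{\nu,s}>0$. So at (16) the divergence terms vanish only if every $Q_{A_\nu|s'}$ is uniform. Their Hessian there is positive definite in those variables and has no other entries. This proves (R2) with $J=1$.

Condition (R1) follows from (17) and the dependence of the sources. Condition (R3) holds because $c_2(0)\ne c_2(1)$ and $q_2$ is not uniform.

Next, for any $q_1,q_2$ and $Q_\nu=q_\nu\times\mathrm{Unif}$, we claim that

$$E_{0,\tau}(\rho,Q)=\sum_{\nu\in\tau}\Big\{\rho H(q_\nu)+\sum_sq_{\nu^c}(s)\min_{\hat N}\big[D(\hat N\|N_{\nu,s})+\rho(\log M_\nu-H(\hat N))\big]\Big\}.\tag{30}$$

The first divergence in (2) is at least $\sum_{\nu\in\tau}\sum_sq_{\nu^c}(s)D(T_{Z_\nu|S_{\nu^c}=s}\|N_{\nu,s})$. The second equals $H(Q_\tau)-H_T(Z_\tau|X_{\tau^c},Y)$, which is at least $H(Q_\tau)-\sum_{\nu\in\tau}H_T(Z_\nu|S_{\nu^c})$. Both bounds are equalities when $T$ differs from $Q_1Q_2W$ only in the noise laws $N_{\nu,s}$, $\nu\in\tau$. This proves (30).

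The inner minimum in (30) equals $\rho\log M_\nu-(1+\rho)\log\sum_zN_{\nu,s}(z)^{1/(1+\rho)}$. Let $V(N)$ be the variance of $\log N(Z)$ under $N$. Differentiating twice gives

$$V_\tau=\sum_{\nu\in\tau}\sum_sq_{\nu^c}(s)V(N_{\nu,s})>0,\tag{31}$$

which is (R4).

**2) A bound for arbitrary codes.** Take $\mathcal S=L_1+L_2$, so that $m$ specifies a pair of marginals $(p_1,p_2)$. Put $D_0=\min_{\nu,s}D(\mathrm{Unif}\|N_{\nu,s})>0$.

**Lemma 5.** Consider codes along a sequence of blocklengths with $\liminf-\frac1n\log\epsilon_n>E'$, where $E'<D_0$. Let $\mathcal A_\nu$ be a subset of relative size $e^{-o(n)}$ in a type class whose type tends to $p_\nu$. Suppose that on $\mathcal A_1\times\mathcal A_2$ each codeword depends only on its own message, and that $\boldsymbol s_\nu$ has a fixed composition tending to $q_\nu$. Let $Q_\nu=q_\nu\times\mathrm{Unif}$. Then for each $\tau\in\{a,b\}$ there is $\rho\ge0$ such that

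$$E_{0,\tau}(\rho,Q)-tE_{s,\tau}(\rho,m)>E'.$$

*Proof:* For a coupling $\hat P$ of $(p_1,p_2)$ and noise laws $\hat N_{\nu,s}$, $\nu\in\tau$, put

$$\Psi_0=tD(\hat P\|P)+\sum_{\nu\in\tau}\sum_sq_{\nu^c}(s)D(\hat N_{\nu,s}\|N_{\nu,s}),$$

$$\Psi_1=\sum_{\nu\in\tau}\Big[H(q_\nu)+\log M_\nu-\sum_sq_{\nu^c}(s)H(\hat N_{\nu,s})\Big]-tH_\tau(\hat P).$$

We first show that $\Psi_1<0$ implies $\epsilon_n\ge e^{-n\Psi_0-o(n)}$.

Choose couplings $P_n'\to\hat P$ of the two message types. Under $(P_n')^k$, each $\mathcal A_\nu$ has probability $e^{-o(n)}$. The blowing-up lemma [15] states that any such set, under a product measure, has a Hamming neighborhood of radius $o(n)$ whose probability tends to one. So, with probability tending to one, a pair lies in both neighborhoods and has joint type $\hat P+o(1)$. There are therefore at least $e^{kH(\hat P)-o(n)}$ such pairs.

Map each of them to a nearest point of $\mathcal A_1\times\mathcal A_2$. This map is at most $e^{o(n)}$-to-one and changes joint types by $o(1)$. We obtain a set $\mathcal M\subseteq\mathcal A_1\times\mathcal A_2$ of a single joint type $\hat P+o(1)$, with $|\mathcal M|\ge e^{kH(\hat P)-o(n)}$. Since $P>0$, its probability is at least $e^{-kD(\hat P\|P)-o(n)}$.

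Set $\hat N_{\nu,s}=N_{\nu,s}$ for $\nu\notin\tau$. Consider the event that the messages lie in $\mathcal M$ and each $\boldsymbol z_\nu$ has a prescribed conditional type given $\boldsymbol s_{\nu^c}$, approximating $\hat N_\nu$. This event has probability at least $e^{-n\Psi_0-o(n)}$. Conditioned on it, the messages and noises are uniform over $|\mathcal M|\Gamma_1\Gamma_2$ outcomes, where

$$\log\Gamma_\nu=n\sum_sq_{\nu^c}(s)H(\hat N_{\nu,s})+o(n).$$

We count the correctly decoded outcomes in two ways.

- Each is determined by $\boldsymbol y$. So there are at most $\prod_\nu e^{nH(q_\nu)+o(n)}M_\nu^n$ of them.
- Each is determined by $(\boldsymbol u_1,\boldsymbol z_1,\boldsymbol s_2,\boldsymbol a_2+\boldsymbol z_2)$. So there are at most $e^{kH(p_1)+nH(q_2)+o(n)}\Gamma_1M_2^n$ of them.

Use the first count for $\tau=b$ and the second for $\tau=a$. The conditional probability of correct decoding is at most $e^{n\Psi_1+o(n)}$, which proves the implication.

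Now suppose that some point has $\Psi_0\le E'$ and $\Psi_1\le0$. Since $E'<D_0$, some $\hat N_{\nu,s}$ with $\nu\in\tau$ and positive weight is not uniform. Moving it slightly toward the uniform law makes $\Psi_1$ negative, while $\Psi_0$ stays below the exponent of the codes. This contradicts the implication above.

Hence $\max\{\Psi_0-E',\Psi_1\}>0$ on a compact convex set, where both functions are continuous and convex. By the minimax theorem, some convex combination of them is positive everywhere. By continuity, we may give $\Psi_0-E'$ positive weight. Thus $\min(\Psi_0+\rho\Psi_1)>E'$ for some $\rho\ge0$. By (4) and (30), this is the assertion. ∎

**3) Conclusion.** Take $t_0$ so that $E^{\rm opt}(t)<D_0$ on $(t_0,t_*)$. Achievability follows from Propositions 1 and 2.

Suppose that some codes exceed $E^{\rm opt}(t)$. Choose two type classes approximating the marginals specified by $m^\star$. An exchange of $o(n)$ bits partitions their product into $e^{o(n)}$ rectangles, on each of which the encoders act separately. Refine the partition by the compositions of $\boldsymbol s_1$ and $\boldsymbol s_2$, take the largest rectangle, and pass to a subsequence on which the compositions converge. Lemma 5 gives (25) with $\varepsilon=0$ and $w_a=w_b=0$. This contradicts Lemma 4 and proves part 1.

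For part 2, suppose that the exponent exceeds the right side of (15), and use the distributions $\hat P_i$ in (29). In a type class approximating their common second marginal, keep the messages with the most frequent codeword composition. Do the same for each of the $K+1$ first marginals. Along a subsequence, two fixed indices $i>i'$ select the same composition, and the compositions converge. Apply Lemma 5 to $(i,a)$ and to $(i',b)$. This gives (25) with a common $Q$, and the contradiction of Appendix E follows. ∎

## Appendix G: Proof of Proposition 6

**1) Probability-based rules.** We construct pairs indexed by $\lambda\to0$. On $\{1,2,3\}^2$, put mass $\frac13$ at $(1,1)$ and mass $\frac16$ at each point of $\{2,3\}^2$. Let $P$ be the mixture of this distribution with the uniform one, the latter having weight $\lambda$.

Both marginals are uniform, so $\imath_1=\imath_2=0$ and $h_a=h_b$. In the limit, $h_a$ is almost surely a nonconstant function of $u_1$. Hence $\|h_a-\Pi h_a\|\to0$ for $\mathcal S=L_1+L_2$, and $\|h_a\|$ tends to some $\gamma>0$. Also $H(U_2|U_1)\to\frac23\log2$.

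Take $M_2=2$, $\beta_{2,0}=\lambda$ and $\beta_{2,1}=1-\lambda$, so that $V_a\to0$ by (31). Take $c_1(s)=x+s$, with $x$ determined by (17). By (16), $R_2\to2\log2$ and $R_1=x+\frac12+o(1)$. Therefore $t_*\to3$ and $x+\frac12\to3\log3$. These values of $c_1$ can be realized for every sufficiently large $M_1$.

Consider a noise law $N$ of our form on $\mathbb Z_M$, with $M\to\infty$ and $\log M-H(N)\to c>0$. With $p=N(0)$, we have $p\log M\to c$ and

$$V(N)=p(1-p)\log^2\frac{p(M-1)}{1-p}\sim c\log M.$$

So $V_b/t_*\sim\log3\cdot\log M_1$. Choose $\log M_1\sim\gamma^2/(\lambda^2\log3)$. Then (10) gives $\sigma_{\rm pr}\to2\gamma$ and $\sigma_{\rm opt}\to\sqrt2\,\gamma$. The ratio of exponents tends to $\frac12$, matching the bound of Proposition 3.

**2) A fixed number of classes.** We first show that every regular pair with $h_a\ne0$ satisfies

$$\limsup_{t\uparrow t_*}\frac{E^{(K)}(t)}{E^{\rm opt}(t)}\le\Big(\frac{2K^2\sigma_{\rm opt}}{\lambda_a\|h_a\|}\Big)^2.\tag{32}$$

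Write $E^{(K)}(t)=t\bar r^2/2$, where $0<\bar r\le r$ by Proposition 2. Take a $K$-class rule with exponent above $t\bar r^2/4$. Let $w=\pm h_a/\|h_a\|$, with the sign chosen so that $\langle h_\lambda,w\rangle\ge0$. Consider

$$\hat P_i=P(1+\xi_i),\qquad\xi_i=\frac{i\,\bar r\,w}{2K^2},\qquad0\le i\le K^2.$$

Each has $tD(\hat P_i\|P)<t\bar r^2/4$. Since $e_\tau\le I_\tau$, (3) implies $tH_\tau(\hat P_i)<I_\tau(\mathbf Q(\hat P_i))$.

The rule uses at most $K^2$ schedules, so two indices $i,i'$ share one. Label them so that $\langle h_a,\xi_i-\xi_{i'}\rangle\ge\bar r\|h_a\|/(2K^2)$. By (R1) and (R2),

$$\frac{t_*}{t}H_\lambda>\lambda_aH_a(\hat P_i)+\lambda_bH_b(\hat P_{i'})=H_\lambda+\lambda_a\langle h_a,\xi_i-\xi_{i'}\rangle+\langle h_\lambda,\xi_{i'}\rangle+O(r^2).$$

By (21), the left side equals $H_\lambda+\sigma_{\rm opt}r+O(r^2)$. Since $\langle h_\lambda,\xi_{i'}\rangle\ge0$, this proves (32).

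It remains to make the right side of (32) small. Start from the limiting channel with $M_1=M_2=2$, $\beta_{\nu,0}=0$ and $\beta_{\nu,1}=1$, for which (31) vanishes. Let $U_1$ be Bernoulli with parameter $p$, where $p/(1-p)=2^{1/\lambda}$. Let $U_2=0$ when $U_1=0$, and let $U_2$ be a fair bit otherwise. Then $h_\lambda=h_a+\lambda\imath_1=0$ almost surely, while $\|h_a\|=\sqrt{p(1-p)}\log2>0$.

At $\lambda=1$, the left side of (17) is less than one and the right side equals one. As $\lambda\to0$, the left side diverges and the right side tends to four. So (17) holds for some $\lambda\in(0,1)$, which we fix.

Now perturb the source to be strictly positive, and move each $\beta_{\nu,s}$ into $(0,1)$. Since $R_2/R_1$ is continuous in the parameters and strictly decreasing in $\lambda$, (17) retains a nearby solution. As the perturbation vanishes, (28) and (31) give $\sigma_{\rm opt}\to0$, while $\lambda_a\|h_a\|$ stays bounded away from zero. The claim follows from (32). ∎
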